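\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\let\Pr\relax
\DeclareMathOperator{\Pr}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Simplifying the derivation of the bias and variance of the
calibration estimator under prior probability shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Statistics obtained by counting the predictions of a classifier are often
corrected by means of the calibration estimator. The correction is imperfect if
the class distribution has changed since the test set was drawn. Meertens, Diks,
van den Herik and Takes determined the resulting bias and variance up to terms
of order $1/n^2$, where $n$ is the test set size, using nested Taylor
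approximations. In this paper, we give a short and self-contained proof of their
theorem. Its central step is to ask whether the last object in the test set
received a given prediction. By symmetry, the two possible answers yield an
exact one-step recursion for the variance, from which both the leading term and
the remainder follow. The proof uses no derivatives, no binomial sums and no
concentration inequalities. It also shows that the remainder in the bias is
exponentially small. The accompanying sharp bounds on the bias follow from the
concavity of $x(1-x)$.

\vspace{10pt}
\noindent\textbf{Keywords:} \textit{Calibration estimator, prior probability
shift, misclassification bias, post-stratification, exchangeability}

\section{Introduction}\label{sec:introduction}

A classifier allows a statistical institute to estimate a proportion in a
population that is far too large to be labelled by hand. The proportion of
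positive predictions is biased, however, because false positives and false
negatives need not cancel \citep{bross}. A labelled test set can be used to
remove this \textit{misclassification bias}. The \textit{calibration estimator},
which appears in the double sampling scheme of \citet{tenenbein}, does so by
estimating the share of truly positive objects within each predicted class.
\citet{kloos} compared it with other correction methods for a test set drawn
from the target population itself.

\citet{meertens} considered a test set that is reused after the proportion of
interest has changed, while the error probabilities of the classifier have not.
That situation is called \textit{prior probability shift}. Their main theorem
gives the bias and variance of the calibration estimator up to terms of order
$1/n^2$. Their proof conditions on the true class counts in the test set. Each
estimated share is then a ratio with a random denominator, and its first two
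moments are found by combining six Taylor approximations.

Three other lines of work are close to ours. First, the calibration estimator is
a post-stratified mean whose strata are the predicted classes. Conditioning on
the strata is the classical way to analyse such a mean
\citep[see][]{cochran,miratrix}, and \citet{meertens} use it for one covariance.
We borrow that idea. Second, the classical analysis leads to the expected
reciprocal of a binomial count. Expansions of that quantity go back to
\citet{stephan}, and recurrences for it to \citet{grab} and
\citet{govindarajulu}; see \citet{znidaric} for an overview. Up to
normalisation, our recursion is a recurrence of this kind, and we claim no
novelty for the formula itself. Third, \citet{tasche} showed that averaging the
exact old posterior probabilities over the new population recovers only a
fraction $R^2$ of the shift, where $R^2$ is a coefficient of determination. That
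identity describes the bias for an infinitely large test set.

Our aim is to prove the theorem of \citet{meertens} with as little machinery as
possible. The simplification has two sources: (1) a symmetry argument, applied
directly to the squared estimation error, replaces every expansion of a ratio or
a reciprocal, and (2) a single pair of weights produces both the bias and the
variance. None of the results cited above is used in the proof.

Section~\ref{sec:methods} introduces the model and states the theorems.
Section~\ref{sec:results} records what the proof gives for finite $n$ and
compares it with the earlier arguments. Section~\ref{sec:discussion} concludes.
The complete proofs are in Appendix~\ref{sec:appendix}.

\section{Methods}\label{sec:methods}

We work in the model of \citet{meertens} and largely keep their notation.
Subsection~\ref{sec:experimental} describes the test set,
Subsection~\ref{sec:production} the shifted population, and
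Subsection~\ref{sec:theory} the statements to be proved.

\subsection{The experimental phase}\label{sec:experimental}

Each object $i$ has a true class $s_i \in \{0,1\}$ and a predicted class
$\hat s_i \in \{0,1\}$. The test set consists of $n$ independent and identically
distributed pairs $(s_i,\hat s_i)$, with \textit{base rate}
$\alpha = \Pr(s_i=1)$ and classification probabilities
$p_{ab} = \Pr(\hat s_i=b \mid s_i=a)$. This is the binomial sampling model used
in the original proof. Prediction $b$ has probability
\[
  \beta_b \coloneqq (1-\alpha)p_{0b} + \alpha p_{1b}.
\]
We write $\beta = \beta_1$, so that $\beta_0 = 1-\beta$. We assume that
$0<\beta<1$, as the expressions below are otherwise undefined. By Bayes' rule,
$c_b \coloneqq \Pr(s_i=1 \mid \hat s_i=b)$ satisfies
\begin{equation}\label{eq:bayes}
  c_b = \frac{\alpha p_{1b}}{\beta_b}
  \quad\text{and}\quad
  1-c_b = \frac{(1-\alpha)p_{0b}}{\beta_b}.
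\end{equation}
The test objects with prediction $b$ form \textit{column} $b$ of the confusion
matrix. Let $n_{+b}$ be their number and let $\hat c_b$ be the average of their
true classes. If the column is empty, then $\hat c_b$ may be given any value in
$[0,1]$. The probability that one of the two columns is empty equals
\[
  \eta_n \coloneqq \beta^n + (1-\beta)^n.
\]

\subsection{The production process}\label{sec:production}

The classifier is later applied to a population of $N'$ objects with base rate
$\alpha' = \alpha+\delta$ and the same probabilities $p_{ab}$. The number
$\delta$ is called the \textit{drift}. The expected share of prediction $b$
becomes
\[
  \beta'_b \coloneqq (1-\alpha')p_{0b} + \alpha' p_{1b}.
\]
Let $\hat\alpha^*$ be the observed share of prediction $1$, so that
$\E[\hat\alpha^*] = \beta'_1$. The calibration estimator of $\alpha'$ is
\[
  \hat\alpha_c \coloneqq \hat\alpha^*\hat c_1 + (1-\hat\alpha^*)\hat c_0.
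\]
Like \citet{meertens}, we assume that $\hat\alpha^*$ is independent of
$(\hat c_0,\hat c_1)$. Their proof discards the variance
$V(\hat\alpha^*) = O(1/N')$, because the population is much larger than the test
set. We keep its contribution visible.

\subsection{Theoretical results}\label{sec:theory}

The main result is Theorem~1 of \citet{meertens}. To state it, put
\[
  d \coloneqq p_{00}+p_{11}-1
  \quad\text{and}\quad
  T \coloneqq (1-\alpha)p_{00}(1-p_{00}) + \alpha p_{11}(1-p_{11}).
\]

\begin{theorem}\label{thm:main}
The bias $B[\hat\alpha_c] = \E[\hat\alpha_c]-\alpha'$ and the variance of the
calibration estimator satisfy
\begin{equation}\label{eq:bias}
  B[\hat\alpha_c] = -\delta\,\frac{T}{\beta(1-\beta)}
  + O\left(\frac{1}{n^2}\right)
\end{equation}
and
\begin{align}
  V(\hat\alpha_c)
  &= \frac{\alpha(1-\alpha)}{n}\bigg[\frac{T}{\beta(1-\beta)}
     + 2\delta d\left(\frac{p_{11}(1-p_{00})}{\beta^2}
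     - \frac{p_{00}(1-p_{11})}{(1-\beta)^2}\right) \nonumber\\
  &\qquad + \delta^2 d^2\left(\frac{p_{11}(1-p_{00})}{\beta^3}
     + \frac{p_{00}(1-p_{11})}{(1-\beta)^3}\right)\bigg]
     + O\left(\frac{1}{n^2}\right) + \varepsilon, \label{eq:variance}
\end{align}
in which $0 \le \varepsilon \le V(\hat\alpha^*)$. The implied constants depend
only on $\alpha$, $p_{00}$ and $p_{11}$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{sec:appendix}.
\end{proof}

The term $\varepsilon$ is the contribution of order $1/N'$ that the original
statement suppresses. If the classification errors in the population are
independent, then $\varepsilon \le 1/(4N')$, so it is absorbed by the remainder
as soon as $N' \ge n^2$.

The second result of \citet{meertens} bounds the leading term of the bias.

\begin{theorem}\label{thm:bounds}
The leading term of Expression~\eqref{eq:bias} is at most $|\delta|$ in absolute
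value. If $p_{00},p_{11} \in [1-p,p]$ for some $1/2 \le p \le 1$, then it is at
least $4p(1-p)|\delta|$ in absolute value. Both bounds are attained.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{sec:appendix}.
\end{proof}

The original statement mentions only $p_{00},p_{11} \le p$, but its proof also
assumes that $p_{00},p_{11} \ge 1/2$. Theorem~\ref{thm:bounds} includes that
range. Some restriction from below is necessary, because $p_{00}=p_{11}=0$ gives
$T=0$.

\section{Results}\label{sec:results}

The proof gives slightly more than Theorem~\ref{thm:main}. We record the extra
information in Subsection~\ref{sec:finite} and compare the available arguments
in Subsection~\ref{sec:comparison}.

\subsection{Bias and variance for a finite test set}\label{sec:finite}

We make three observations. First, Expressions~\eqref{eq:reduction},
\eqref{eq:weightsum} and \eqref{eq:column} in the appendix show that, for every
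$n \ge 1$,
\[
  \left| B[\hat\alpha_c] + \delta\,\frac{T}{\beta(1-\beta)} \right| \le \eta_n.
\]
The remainder in the bias is therefore exponentially small. Second, iterating
Recursion~\eqref{eq:recursion} and inserting the outcome in
Expression~\eqref{eq:reduction} gives
\[
  \left| V(\hat\alpha_c) - \varepsilon
  - \sum_{b=0}^1 (\beta'_b)^2 c_b(1-c_b)
    \sum_{k=1}^n \frac{(1-\beta_b)^{n-k}-(1-\beta_b)^n}{k} \right| \le 3\eta_n.
\]
Third, Theorem~\ref{thm:main} remains true if test sets with an empty column are
rejected. Indeed, conditioning on an event of probability $1-\eta_n$ changes
each moment of a $[0,1]$-valued variable by at most $\eta_n$.

\subsection{Comparison with earlier proofs}\label{sec:comparison}

The original proof expands $\hat c_b$ and $\hat c_b^2$ given the true class
counts, and then expands the resulting terms again in those counts. In the mean,
the terms of order $1/n$ turn out to cancel. If one conditions on the
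predictions, they never arise.

The classical post-stratification argument shares that advantage, but it
\textit{divides} by the random column size. To finish, it needs the expectation
of $1/n_{+b}$ on $\{n_{+b}>0\}$ with an error of order $1/n^2$. That estimate
must be quoted or derived separately, for instance from a Taylor expansion with
a tail bound, from a factorial series, or from an integral representation.

Our proof \textit{multiplies} the squared error by the column size. The product
has the same conditional mean $c_b(1-c_b)$ for every nonempty column, and by
symmetry each test object accounts for an equal part of its expectation. The
recursion follows at once. The only probability that we compute from the
distribution of $n_{+b}$ is $\Pr(n_{+b}=0)$.

For Theorem~\ref{thm:bounds}, one use of concavity replaces the original lemma
on the signs of partial derivatives.

\section{Conclusions and Discussion}\label{sec:discussion}

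We have derived the bias and variance of the calibration estimator under prior
probability shift from (1) Bayes' rule, (2) the variance of a sample mean and
(3) the symmetry between the objects in the test set. The derivation also
separates the roles of sampling and drift. A nonempty column estimates its old
probability $c_b$ without bias, and the drift only changes the weight that the
column receives. A larger test set therefore reduces the variance, but it cannot
remove the bias.

Two extensions would require further work. The first concerns complex sampling
designs, in which the test objects are neither independent nor exchangeable. The
second concerns the misclassification estimator, with which \citet{meertens}
compare the calibration estimator. It inverts an estimated matrix, so it is not
a weighted average of sample means and our argument does not cover it.

\appendix
\section{Appendix}\label{sec:appendix}

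We prove Theorems~\ref{thm:main} and~\ref{thm:bounds} from the definitions in
Section~\ref{sec:methods}. Sums over $b$ run over $\{0,1\}$. Define the error in
column $b$ by $e_b \coloneqq \hat c_b - c_b$ if the column is nonempty, and by
$e_b \coloneqq 0$ otherwise.

\begin{lemma}\label{lem:errors}
The errors $e_0$ and $e_1$ have mean zero, are uncorrelated, and satisfy
\[
  \E[e_b^2] = \frac{c_b(1-c_b)}{n\beta_b} + O\left(\frac{1}{n^2}\right).
\]
\end{lemma}

\begin{proof}
Given the predictions $\hat s_1,\dots,\hat s_n$, the true classes are
independent, and those in column $b$ are Bernoulli variables with mean $c_b$.
Hence $e_0$ and $e_1$ are conditionally independent with conditional mean zero,
which proves the first two claims.

Fix $b$ and write $q = 1-\beta_b$, $\sigma^2 = c_b(1-c_b)$ and
$v_n = \E[e_b^2]$, with $v_0=0$. Given the predictions, $n_{+b}e_b^2$ has mean
$\sigma^2$ if the column is nonempty, and it vanishes otherwise. Let $J_i$ be
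the indicator of $\hat s_i=b$, so that $n_{+b} = J_1+\dots+J_n$. Permuting the
test objects changes neither their joint distribution nor $e_b$. Therefore,
\[
  \E[J_n e_b^2] = \frac{1}{n}\E[n_{+b}e_b^2] = \frac{\sigma^2(1-q^n)}{n}.
\]
If $J_n=0$, then $e_b$ equals the error computed from the first $n-1$ objects,
and that error is independent of $J_n$. Thus $\E[(1-J_n)e_b^2] = qv_{n-1}$.
Adding the two cases gives
\begin{equation}\label{eq:recursion}
  v_n = qv_{n-1} + \frac{\sigma^2(1-q^n)}{n}.
\end{equation}
For $n \ge 2$, the remainder $r_n \coloneqq v_n - \sigma^2/(n\beta_b)$
consequently satisfies
\[
  r_n - qr_{n-1}
  = \sigma^2\left(\frac{q}{\beta_b\, n(n-1)} - \frac{q^n}{n}\right)
  = O\left(\frac{1}{n^2}\right).
\]
Put $x_n = n^2|r_n|$ and fix $\theta \in (q,1)$. For all large $n$ we have
$qn^2/(n-1)^2 \le \theta$ and hence, for some constant $K$,
\[
  x_n \le \theta x_{n-1} + K \le \max\{x_{n-1},\, K/(1-\theta)\}.
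\]
By induction the sequence $x_n$ is bounded, which is the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write
\[
  \hat\alpha_c = \sum_b \beta'_b\hat c_b
  + (\hat\alpha^*-\beta'_1)(\hat c_1-\hat c_0).
\]
The last term has mean zero given $(\hat c_0,\hat c_1)$. It therefore adds
nothing to the mean, and it adds
$\varepsilon \coloneqq V(\hat\alpha^*)\E[(\hat c_1-\hat c_0)^2]
\le V(\hat\alpha^*)$ to the variance. The sum coincides with
$\sum_b \beta'_b(c_b+e_b)$ unless a column is empty. Both sums lie in $[0,1]$,
so their first moments differ by at most $\eta_n$, and so do their second
moments. As the $e_b$ are centred and uncorrelated, we obtain
\begin{equation}\label{eq:reduction}
  \Big|\E[\hat\alpha_c] - \sum_b \beta'_b c_b\Big| \le \eta_n
  \quad\text{and}\quad
  \Big|V(\hat\alpha_c) - \varepsilon - \sum_b (\beta'_b)^2\E[e_b^2]\Big|
  \le 3\eta_n,
\end{equation}
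in which $\eta_n = O(1/n^2)$.

We evaluate both sums by means of the weights
$w_b \coloneqq p_{0b}p_{1b}/\beta_b$, which \citet{meertens} use in their
analysis of the slope of the bias. The weights add up to
\begin{equation}\label{eq:weightsum}
  w_0+w_1
  = \frac{(1-\alpha)p_{00}p_{01}(p_{10}+p_{11})
          + \alpha p_{10}p_{11}(p_{00}+p_{01})}{\beta_0\beta_1}
  = \frac{T}{\beta(1-\beta)}.
\end{equation}

\medskip\noindent\textbf{Bias.}
By Expression~\eqref{eq:bayes},
\begin{align}
  \beta'_b c_b - \alpha' p_{1b}
  &= (1-\alpha')p_{0b}c_b - \alpha' p_{1b}(1-c_b) \nonumber\\
  &= \big((1-\alpha')\alpha - \alpha'(1-\alpha)\big)w_b
   = -\delta w_b. \label{eq:column}
\end{align}
Summing over $b$ gives $\sum_b \beta'_b c_b - \alpha' = -\delta(w_0+w_1)$.
Together with \eqref{eq:reduction} and \eqref{eq:weightsum}, this proves
Expression~\eqref{eq:bias}.

\medskip\noindent\textbf{Variance.}
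Expression~\eqref{eq:bayes} also gives
$c_b(1-c_b) = \alpha(1-\alpha)w_b/\beta_b$. Moreover,
$\beta'_1 = \beta+\delta d$ and $\beta'_0 = 1-\beta-\delta d$. By
Lemma~\ref{lem:errors} and \eqref{eq:reduction},
\[
  V(\hat\alpha_c)
  = \frac{\alpha(1-\alpha)}{n}
    \left[ w_1\left(1+\frac{\delta d}{\beta}\right)^2
         + w_0\left(1-\frac{\delta d}{1-\beta}\right)^2 \right]
    + O\left(\frac{1}{n^2}\right) + \varepsilon.
\]
Here $w_1 = p_{11}(1-p_{00})/\beta$ and $w_0 = p_{00}(1-p_{11})/(1-\beta)$.
Multiplying out the two squares, and using \eqref{eq:weightsum} for the constant
term, gives Expression~\eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
The function $\varphi(x) = x(1-x)$ is concave, so
\[
  0 \le T = (1-\alpha)\varphi(p_{01}) + \alpha\varphi(p_{11})
  \le \varphi(\beta) \le \tfrac14.
\]
Hence $4T \le T/(\beta(1-\beta)) \le 1$. If $p_{00},p_{11} \in [1-p,p]$, then
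$\varphi(p_{01})$ and $\varphi(p_{11})$ are at least $p(1-p)$, and so is $T$.
Multiplying by $|\delta|$ gives both bounds. The upper bound is attained at
$p_{00}=p_{11}=1/2$, and the lower bound at $p_{00}=p_{11}=p$ with $\alpha=1/2$.
\end{proof}

\end{document}
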